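\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{Distributed Interval Observers under Forged and Jammed Messages:
Exact Conditions and Optimal Gains for Interval Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
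This paper studies agents that estimate the state and the unknown input
of a bounded-error linear time-invariant (LTI) system by exchanging
intervals. An adversary injects false data into sensors and actuators.
At every step and for every coordinate, it may also forge $f_i$ and jam
$g_i$ of the intervals sent to agent $i$. We consider observers that use
a received interval only as a claimed enclosure, possibly after checking
its width against a bound fixed in advance. Their local rules may be
nonlinear and time-varying. Within this class, and for each memory
length, we give a necessary and sufficient condition for a stable
observer to exist, with no rank or detectability assumption on the
agents. When it holds, one set of constant gains attains the least
guaranteed steady-state width at all agents and in all coordinates at
once. The gains can be computed by neighbor-to-neighbor exchanges made
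before the attack. Finite memory approaches the performance of unlimited
memory, at a geometric rate if the process noise is full-dimensional.
For finite memory, testing the condition is in NP\,$\cap$\,coNP and is
at least as hard as solving simple stochastic games.
\end{abstract}

\section{Introduction}
A cyber-physical system that is monitored by a sensor network can be
attacked through its actuators, its sensors, or the network itself.
Interval observers suit this setting, because they return hard bounds
and need no statistical model of the noise or of the attacker. In a
distributed observer, however, each agent's bounds rest on those of its
neighbors. One false message can invalidate the bounds of every agent
downstream.

Khajenejad, Brown and Mart\'inez \cite{source} proposed a distributed
state and input interval observer, called DSISO, for attacks on sensors
and actuators. Each agent propagates an interval and intersects it with
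those of its neighbors. Their main theorem gives input-to-state
stability (ISS) and an error bound under three hypotheses: all messages
arrive intact, every agent satisfies a rank condition, and the network
has collective positive detectability over neighborhoods (CPDN). For
given gains and no attacks, the same authors characterize stability by
the existence of a Schur stable selection of rows \cite{dio}. Their later
work \cite{nonlinear} treats nonlinear plants and optimizes an $\ell_1$
bound through a mixed-integer program, which avoids CPDN. It keeps the
rank condition and the reliable network.

Other lines of work relax some of these hypotheses. Li et al.\
\cite{dsmf} give a sufficient condition for boundedness when general
sets are exchanged and there is no attack. Geometric unknown input
observers \cite{geometric} relax the local rank conditions for point
estimates. Mitra and Sundaram \cite{mitra} obtain point estimates in the
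presence of Byzantine agents, with separate necessary and sufficient
conditions. Interval observers under denial of service are among the
works reviewed in \cite{dio}. We know of no published exact existence
condition or optimal design for a distributed interval observer whose
messages can be forged.

\textit{Contributions.} We remove all three hypotheses of
\cite[Theorem~1]{source}. Theorem~\ref{thm:main} gives an exact existence
condition and the least guaranteed widths under forged and jammed
messages. The condition depends on the attack budgets only through the
numbers $2f_i+g_i$. Theorem~\ref{thm:memory} extends both conclusions to
observers with unlimited memory and, for full-dimensional process noise,
bounds the memory that is needed. Theorem~\ref{thm:design} computes the
gains in a distributed way during an attack-free design phase.
Theorem~\ref{thm:games} shows that a polynomial-time test of the
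condition would solve simple stochastic games in polynomial time.
Necessity and optimality refer throughout to per-coordinate budgets and
to the class and performance measure of
Definitions~\ref{def:framer} and~\ref{def:radius}. In particular, an
observer that checks widths is judged by the width its checks certify.

Several ingredients are known. The fusion rule and the counting argument
for its width are Marzullo's \cite{marzullo}. The duality between linear
estimators and indistinguishable signals comes from optimal recovery
\cite{recovery}. Uniformly optimal gains for centralized positive
observers appear in \cite{briat}, and Bellman equations for positive
systems in \cite{lirantzer}. Fixed points of maps defined by linear
programs are used in program analysis \cite{gawlitza}. We also use a
Collatz--Wielandt alternative for monotone maps, whose relation to games
is developed in \cite{agg}, and a perturbation argument from dynamic
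programming \cite{bertsekas}.

\section{Preliminaries}
\textit{Notation.} Inequalities, absolute values, maxima and minima of
vectors are element-wise, $\one$ is a vector of ones, and $\|\cdot\|$ is
the maximum norm. An interval is a product of closed, possibly unbounded,
real intervals. We write $[c\pm r]$ for the interval with center $c$ and
radius $r$, and $\rad\I$ for the radius of $\I$, which is half its
width. A subscript $\ell$ selects an entry, a row, or a factor of an
interval. The following is \cite[Proposition~1]{source} in
center--radius form.
\begin{prop}\label{prop:image}
If $x\in[c\pm r]$, then $Px\in[Pc\pm|P|r]$.
\end{prop}

\textit{Graph-theoretic Notions.} The agents $1,\dots,N$ are the nodes
of a directed graph. The set $\N_i$ consists of $i$ and the agents that
send to $i$. Given an integer $\nu_i\ge1$, a \emph{quorum} of $i$ is
either $\{i\}$ or a subset of $\N_i\setminus\{i\}$ with $\nu_i$
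elements. A \emph{discard set} of $i$ is a subset of
$\N_i\setminus\{i\}$ with fewer than $\nu_i$ elements. For numbers
$p^j\in[0,\infty]$, let
\begin{equation}\label{eq:ord}
\ord_i(p)\triangleq\min_{Q}\max_{j\in Q}p^j
=\max_{\D}\min_{j\in\N_i\setminus\D}p^j,
\end{equation}
where $Q$ ranges over quorums and $\D$ over discard sets. Both sides
equal the smaller of $p^i$ and the $\nu_i$th smallest value at the other
neighbors; the latter is $\infty$ if there are too few of them. On
vectors, $\ord_i$ acts coordinate by coordinate. It is monotone and
commutes with positive scaling and with adding a constant.

\section{Problem Formulation}
\noindent\textbf{\textit{System Assumptions.}} The plant is that of
\cite{source}:
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{k+1}&=Ax_k+Bw_k+Gd_k,\\
y^i_k&=C^ix_k+D^iv^i_k+H^id_k.
\end{aligned}
\end{equation}
Here $x_k\in\real^n$, only agent $i$ sees $y^i_k$, and the noises $w_k$
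and $v^i_k$ lie in known bounded intervals. The input
$d_k\in\real^{n_p}$ is arbitrary. As in DSISO, the quantity estimated
after the measurement at time $k$ is
\[
s_k\triangleq(x_k,d_{k-1})\in\real^q,\qquad q\triangleq n+n_p.
\]
All agents start from a bounded interval $\I^i_0=\I_0\ni s_0$. The entry
$d_{-1}$ is a placeholder that affects nothing.

\noindent\textbf{\textit{Network Attack Assumptions.}} At each time
$k\ge1$, agent $j$ sends an interval $\M^j_k\subseteq\real^q$. Its $q$
factors are called \emph{packets}. For every time $k$, receiver $i$ and
coordinate $\ell$, the adversary may jam up to $g_i$ of the packets
$\M^j_{k,\ell}$, $j\in\N_i\setminus\{i\}$, and replace up to $f_i$ others
by arbitrary intervals. Its choices may vary with $(k,i,\ell)$. Missing
packets beyond the first $g_i$ count as forged and are read as delivered
empty sets. From now on,
\[
\nu_i\triangleq2f_i+g_i+1.
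\]
A \emph{run} is an execution for some choice of $\I_0$, $s_0$, noise,
input and network attack that respects these assumptions.

\begin{rem}
The model covers attacks on whole messages. It also covers Byzantine
agents, provided that each honest agent $i$ has at most $f_i$ of them as
neighbors. Their packets can be viewed as forgeries of those that honest
agents in their place would have sent.
\end{rem}

Agents may agree in advance on \emph{levels} $p^j_k\in[0,\infty]^q$,
which can depend on $\I_0$. A delivered packet from $j$ whose radius
exceeds $p^j_{k,\ell}$ is then read as empty. Agent $i$ forms
\begin{equation}\label{eq:fusion}
\begin{aligned}
\mathcal X^i_{k,\ell}\triangleq\{a\in\M^i_{k,\ell}:\ &a\text{ lies in all but at most }f_i\\
&\text{of the delivered $\ell$th packets}\},
\end{aligned}
\end{equation}
and its estimate $\I^i_{k,\ell}$ is the convex hull of
$\mathcal X^i_{k,\ell}$. If this set is empty, the agent takes any single
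point. With zero budgets and infinite levels, \eqref{eq:fusion} is the
intersection used in \cite{source}.

A \emph{segment} of length $m$ for agent $j$ is a vector
$z=(s_0,d_0,\dots,d_m,\eta)$, where
$\eta=(w_0,\dots,w_{m-1},v^j_0,\dots,v^j_m)$. Running \eqref{eq:plant}
defines matrices $S_t$, $Y$ and $E$ by
\[
S_tz=s_t\ \ (0\le t\le m),\quad Yz=(y^j_0,\dots,y^j_m),\quad Ez=\eta.
\]
The noise bounds read $\eta\in[\eta^c\pm\eta^r]$. We suppress the
dependence of these objects on $j$ and $m$.

\begin{defn}[Framers with Memory $h$]\label{def:framer}
Let $h\in\{1,2,\dots,\infty\}$. An algorithm that uses \eqref{eq:fusion}
is a \emph{framer with memory $h$} if, for every $j$, every $k\ge1$ and
$m=\min\{k,h\}$, the message $\M^j_k$ contains $S_mz$ whenever
\begin{gather*}
Yz=(y^j_{k-m},\dots,y^j_k),\qquad Ez\in[\eta^c\pm\eta^r],\\
S_tz\in\I^j_{k-m+t}\quad(0\le t<m).
\end{gather*}
A framer is of one of two kinds. A \emph{plain} framer has all levels
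infinite. In a \emph{screened} framer, each agent $j$ satisfies
$\rad\M^j_k\le p^j_k$ whatever measurements and packets it is given.
\end{defn}

Thus a message must cover every value that the sender's last $h$
estimates and its measurements leave possible. The rule that produces it
is otherwise arbitrary. With zero budgets, DSISO with any gains is a
plain framer with memory one.

\begin{defn}[Errors and Guaranteed Radius]\label{def:radius}
The error of an interval $\I$ at time $k$ is
$\err\I\triangleq\sup_{a\in\I}|a-s_k|$. The \emph{guaranteed radius}
$\bar r=(\bar r^1,\dots,\bar r^N)$ of a framer is
\[
\bar r^i\triangleq
\begin{cases}
\sup_{\text{runs}}\limsup_k\rad\I^i_k&\text{if it is plain},\\
\sup_{\I_0}\limsup_k\ord_i(p_k)&\text{if it is screened}.
\end{cases}
\]
A framer is \emph{ISS} if, in all runs, $\|\err\I^i_k\|$ is bounded by a
$\mathcal{KL}$ function of $(\|\rad\I_0\|,k)$ plus a
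$\mathcal K_\infty$ function of the largest noise radius.
\end{defn}

By Lemma~\ref{lem:correct} below, $\bar r$ bounds the steady-state radii
in every run for both kinds of framer.

\begin{problem}
Decide whether some framer has a finite guaranteed radius. If so, design
an ISS framer that makes it as small as possible.
\end{problem}

\section{Proposed Distributed Interval Observer}
We first describe the observer. We then determine when it can be
stabilized, how much memory it needs, and how its gains can be computed.

\subsection{Distributed Input and State Framer and its Correctness}
Fix a finite $h$. A tuple of row vectors $(P_0,\dots,P_{m-1},L,\Lambda)$
is a \emph{gain of length $m$} for the pair $(j,\ell)$ if
\begin{equation}\label{eq:gain}
(S_m)_\ell=\textstyle\sum_{t<m}P_tS_t+LY+\Lambda E.
\end{equation}
This identity holds for all inputs, so it decouples the attack. We call
$(j,\ell)$ \emph{active} if it has a gain of length $h$. Pairs need not
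be active, which is how the rank condition is avoided.

An active pair also has a gain of length one. Indeed, let $z$ be a
segment of length one with $S_0z=0$, $Yz=0$ and $Ez=0$. Extending it
backward by zeros to length $h$ and applying \eqref{eq:gain} gives
$(S_1z)_\ell=0$. Hence $(S_1)_\ell$ is in the span of the rows of $S_0$,
$Y$ and $E$. Each active pair uses one fixed gain of length one for
$1\le k<h$, and one fixed gain of length $h$ for $k\ge h$.

\noindent\textbf{\textit{i) Propagation and Measurement Update:}} Write
$\I^j_t=[c^j_t\pm r^j_t]$. For an active pair whose current gain has
length $m$, the packet $\M^j_{k,\ell}$ has center and radius
\begin{equation}\label{eq:message}
\begin{gathered}
\textstyle\sum_{t<m}P_tc^j_{k-m+t}+L(y^j_{k-m},\dots,y^j_k)+\Lambda\eta^c,\\
\textstyle\sum_{t<m}|P_t|r^j_{k-m+t}+|\Lambda|\eta^r.
\end{gathered}
\end{equation}
The packet is $\real$ if the pair is inactive or if one of these
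estimates is unbounded.

\noindent\textbf{\textit{ii) Network Update:}} Each agent applies
\eqref{eq:fusion}. The \emph{plain version} uses infinite levels. The
\emph{screened version} uses the levels constructed in
Lemma~\ref{lem:upper}.

\begin{algorithm}
\caption{Interval observer at agent $i$.}\label{alg:observer}
\begin{algorithmic}[1]
\State $\I^i_0\gets\I_0$
\For{$k=1,2,\dots$}
\State Compute $\M^i_k$ by \eqref{eq:message} and send it
\State Read packets that exceed their levels as empty
\State Compute $\I^i_k$ from \eqref{eq:fusion}
\EndFor
\end{algorithmic}
\end{algorithm}

For every $h$, an agent sends $2q$ numbers per step, as in DSISO. By
\eqref{eq:gain} and Proposition~\ref{prop:image}, the messages have the
containment property of Definition~\ref{def:framer}.

\begin{lem}[Correctness and Fusion]\label{lem:correct}
Let $Q$ be a quorum of $i$.
\begin{enumerate}
\item[(i)] If $\rad\M^i_k\le p^i_k$, then
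$\rad\I^i_{k,\ell}\le\max_{j\in Q}p^j_{k,\ell}$, whatever packets arrive.
\item[(ii)] In every run of a framer, $s_k\in\M^i_k\cap\I^i_k$ and
$\err\I^i_{k,\ell}\le\max_{j\in Q}\err\M^j_{k,\ell}$ for $k\ge1$.
\end{enumerate}
\end{lem}
\begin{proof}
Both inequalities are clear for $Q=\{i\}$, so let $Q$ consist of
$2f_i+g_i+1$ other neighbors.

(i) At least $2f_i+1$ packets from $Q$ are delivered. Each of two given
points of $\mathcal X^i_{k,\ell}$ misses at most $f_i$ of them, so some
packet contains both. That packet was not read as empty, and so it
respects its level.

(ii) If all earlier estimates are correct, the true segment satisfies
the conditions of Definition~\ref{def:framer}. Hence all messages sent at
time $k$ contain $s_k$. Unaltered packets respect their levels, so
$s_{k,\ell}\in\mathcal X^i_{k,\ell}$. Correctness follows by induction.
Finally, at least $f_i+1$ packets from $Q$ arrive unaltered, and each
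point of $\mathcal X^i_{k,\ell}$ lies in one of them.
\end{proof}

\subsection{Distributed Stabilization and Error Minimization}
Call a segment \emph{silent} if $Yz=0$ and $|Ez|\le\eta^r$. For
$\rho\in\real^q_{\ge0}$ and segments of length $h$ for agent $j$, define
\begin{equation}\label{eq:phi}
\varphi^j_{h,\ell}(\rho)\triangleq
\sup\{(S_hz)_\ell: z\text{ silent},\ |S_tz|\le\rho\ \ \forall t<h\}.
\end{equation}
This linear program (LP) involves only the plant and the sensors of
agent $j$. For $r=(r^1,\dots,r^N)\in\real^{Nq}_{\ge0}$, let
\begin{align*}
F_h(r)^i&\triangleq\ord_i\big(\varphi^1_h(r^1),\dots,\varphi^N_h(r^N)\big),\\
\R_h&\triangleq\{r\in\real^{Nq}_{\ge0}:r\le F_h(r)\}.
\end{align*}
Let $F^0_h$ be the map $F_h$ with all noise radii set to zero.

\begin{thm}[Exact Condition and Optimal Design]\label{thm:main}
For every plant \eqref{eq:plant}, graph, per-coordinate budgets
$(f_i,g_i)$ and finite $h$, the following are equivalent.
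\begin{enumerate}
\item[(a)] Some framer with memory $h$ has a finite guaranteed radius.
\item[(b)] There is $u>0$ with $F^0_h(u)<u$.
\item[(c)] The set $\R_h$ is bounded.
\item[(d)] Some gains make the plain version of
Algorithm~\ref{alg:observer} ISS.
\end{enumerate}
If they hold, $\R_h$ has a greatest element $r^*_h=F_h(r^*_h)$, and every
framer with memory $h$ has $\bar r\ge r^*_h$. Moreover, for one choice
of gains and levels, both versions of Algorithm~\ref{alg:observer} are
ISS and satisfy, in every run,
\begin{equation}\label{eq:errors}
\limsup_{k\to\infty}\ \err\I^i_k\le2(r^*_h)^i,\qquad i=1,\dots,N,
\end{equation}
and the screened version has $\bar r=r^*_h$. If all $f_i=0$, so does the
plain version.
\end{thm}

The proof rests on three lemmas. The first relates \eqref{eq:phi} to
gains, the second bounds the errors from above, and the third bounds
them from below.

\begin{lem}[Local Duality]\label{lem:dual}
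If $(j,\ell)$ is inactive, then $\varphi^j_{h,\ell}\equiv\infty$.
Otherwise,
\begin{equation}\label{eq:dual}
\varphi^j_{h,\ell}(\rho)=\min\big(\textstyle\sum_{t<h}|P_t|\rho+|\Lambda|\eta^r\big)
\end{equation}
over gains of length $h$. There is a finite set of gains, called
\emph{basic}, that contains a minimizer for all $\rho,\eta^r\ge0$.
\end{lem}
\begin{proof}
The LP \eqref{eq:phi} is feasible at $z=0$, and \eqref{eq:dual} is its
dual. Strong duality gives the first two claims. Splitting each gain
entry into two nonnegative parts puts \eqref{eq:dual} in standard form.
Its feasible polyhedron does not depend on $\rho$ or $\eta^r$, and the
minimum is attained at one of its finitely many vertices.
\end{proof}

Consequently, each $\varphi^j_{h,\ell}$ is identically infinite, or else
continuous, concave and nondecreasing. Each entry of $F_h$ is identically
infinite, or else continuous and nondecreasing. Also
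$F_h(\lambda r)\ge\lambda F_h(r)$ for $0<\lambda\le1$, so $\R_h$ is closed
and star-shaped about $0$. The map $F^0_h\le F_h$ is positively
homogeneous.

A \emph{policy} $\theta$ assigns a basic gain to each active pair and a
quorum $Q(i,\ell)$ to each pair $(i,\ell)$. There are finitely many
policies. Define
\[
F_\theta(r)^i_\ell\triangleq\max_{j\in Q(i,\ell)}
\big(\textstyle\sum_{t<h}|P^{j\ell}_t|r^j+|\Lambda^{j\ell}|\eta^r\big),
\]
where inactive pairs contribute $\infty$, and let $F^0_\theta$ be its
noise-free form. Then
\begin{equation}\label{eq:sub}
F_h\le F_\theta,\qquad F_\theta(r+u)\le F_\theta(r)+F^0_\theta(u).
\end{equation}
By \eqref{eq:ord} and Lemma~\ref{lem:dual}, every $r$ has a
\emph{greedy} policy, for which $F_\theta(r)=F_h(r)$. The same holds for
the noise-free maps. We call $\theta$ \emph{stabilizing} if
$F^0_\theta(u)\le\gamma u$ for some $u>0$ and $\gamma\in(0,1)$.

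\begin{lem}[Error Bounds]\label{lem:upper}
If $\theta$ is stabilizing, then $F_\theta$ has a unique fixed point
$r_\theta$. Every $r\le F_\theta(r)$ satisfies $r\le r_\theta$, and every
$r\ge F_\theta(r)$ satisfies $r\ge r_\theta$. With the gains of $\theta$
and suitable levels, both versions of Algorithm~\ref{alg:observer} are
ISS framers with $\limsup_k\err\I^i_k\le2r^i_\theta$, and the screened
version has $\bar r\le r_\theta$.
\end{lem}
\begin{proof}
By \eqref{eq:sub} and monotonicity, $|r-r'|\le cu$ implies
$|F_\theta(r)-F_\theta(r')|\le c\gamma u$. So $F_\theta$ is a monotone
contraction of $\real^{Nq}_{\ge0}$ in a weighted maximum norm. Iterating
it gives the claims about $r_\theta$.

We define vectors $\rho_k$ and levels together, starting from
$\rho^j_0=\rad\I_0$. Let $p^j_{k,\ell}$ be the radius in
\eqref{eq:message} with each $r^j_t$ replaced by $\rho^j_t$, or $\infty$
for an inactive pair. For $1\le k<h$, put
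$\rho^i_{k,\ell}=\max_{j\in Q(i,\ell)}p^j_{k,\ell}$. This is finite,
because a stabilizing policy has only active pairs in its quorums. Let
$\alpha\ge0$ be least with $\rho_k\le\alpha u$ for all $k<h$, and put
\[
\rho_k=r_\theta+\alpha\gamma^{\lfloor k/h\rfloor}u\qquad(k\ge h).
\]
For $k\ge h$, each of $\rho_{k-h},\dots,\rho_{k-1}$ is at most
$r_\theta+\alpha\gamma^{\lfloor k/h\rfloor-1}u$. By \eqref{eq:sub},
$F_\theta$ maps this vector below $\rho_k$. Therefore
\begin{equation}\label{eq:levels}
\max_{j\in Q(i,\ell)}p^j_{k,\ell}\le\rho^i_{k,\ell}\qquad(k\ge1).
\end{equation}

In the screened version, suppose $\rad\I^i_t\le\rho^i_t$ for $t<k$. Then
$\rad\M^i_k\le p^i_k$, and Lemma~\ref{lem:correct}(i) with
\eqref{eq:levels} gives $\rad\I^i_k\le\rho^i_k$. This induction holds for
arbitrary data. So the algorithm is a screened framer with
$\bar r\le r_\theta$, and $\err\I^i_k\le2\rho^i_k$ in every run.

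In the plain version, suppose $\err\I^j_t\le2\rho^j_t$ for all $j$ and
$t<k$. Each point of an active packet is obtained from the right side of
\eqref{eq:gain} by inserting the true measurements, points of the stored
estimates, and a point of the noise interval. Subtracting the same
identity for the true segment gives $\err\M^j_k\le2p^j_k$. Then
Lemma~\ref{lem:correct}(ii) and \eqref{eq:levels} give
$\err\I^i_k\le2\rho^i_k$.

Finally, $r_\theta\le cu$ whenever $F_\theta(0)\le c(1-\gamma)u$, so
$r_\theta$ is bounded linearly in the noise radii. The number $\alpha$ is
bounded linearly in these radii and $\|\rad\I_0\|$. This proves ISS.
\end{proof}

\begin{lem}[Persistent Ambiguity]\label{lem:lower}
Let $h\le\infty$, with $\R_\infty\triangleq\bigcap_{m<\infty}\R_m$. Every
framer with memory $h$ satisfies $\bar r\ge r$ for all $r\in\R_h$.
\end{lem}
\begin{proof}
Dropping the first step of a silent segment leaves a silent segment.
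Hence $\varphi^j_{m+1}\le\varphi^j_m$ and $\R_{m+1}\subseteq\R_m$.

Take $\I_0=[0\pm\|r\|\one]$. Let $s^c_k$ be the trajectory with $s_0=0$,
zero input and all noises at their centers, and give the agents its
measurements. We choose the delivered packets so that
\begin{equation}\label{eq:persist}
\I^i_k\supseteq[s^c_k\pm r^i]\qquad\text{for all }i\text{ and }k.
\end{equation}
Assume this before time $k$. Let $m=\min\{k,h\}$ and
$\pi^j=\varphi^j_m(r^j)$. If $z$ is silent and $|S_tz|\le r^j$ for $t<m$,
then the true segment plus or minus $z$ satisfies the conditions of
Definition~\ref{def:framer}. Thus $\M^j_k\supseteq[s^c_k\pm\pi^j]$.

Since $r\in\R_m$, \eqref{eq:ord} gives for each $(i,\ell)$ a discard set
$\D$ with $\pi^j_\ell\ge r^i_\ell$ for all $j\in\N_i\setminus\D$. Split
$\D$ into $\D_0,\D_1,\D_2$ of sizes at most $g_i,f_i,f_i$, and write
$J=[s^c_{k,\ell}\pm r^i_\ell]$.

\emph{Plain framers.} Jam the packets from $\D_0$ and replace those from
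$\D_1$ by $J$. This respects the budgets. The interval $J$ lies in agent
$i$'s own packet and in every delivered packet, except possibly those
from $\D_2$. So $J\subseteq\mathcal X^i_{k,\ell}$, and
\eqref{eq:persist} holds in an actual run.

\emph{Screened framers.} Levels must be respected for all data, so we
may feed each agent its own packets. The containment above forces
$p^j_k\ge\pi^j$. Give agent $i$ nothing from $\D_0$, the upper endpoint
of $J$ from $\D_1$, the lower endpoint from $\D_2$, and $J$ from all
other neighbors. All these packets respect their levels. Each endpoint
lies in agent $i$'s own packet and misses at most $f_i$ delivered ones.
So \eqref{eq:persist} holds at time $k$. Moreover,
$\ord_i(p_k)\ge\ord_i(\pi)\ge r^i$.

In both cases $\bar r\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:lower} gives (a)$\Rightarrow$(c), and (d)$\Rightarrow$(a)
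follows from Definition~\ref{def:radius}. Under (b), a policy that is
greedy for $F^0_h$ at $u$ is stabilizing, so Lemma~\ref{lem:upper} gives
(d).

For (c)$\Rightarrow$(b), we show that if (b) fails, there is a vector
with
\begin{equation}\label{eq:ray}
u\ge0,\qquad u\ne0,\qquad u\le F^0_h(u).
\end{equation}
All its positive multiples lie in $\R_h$, so (c) then fails. If $F^0_h$
has an infinite entry, the corresponding unit vector satisfies
\eqref{eq:ray}. Otherwise, iterate $u_{\tau+1}=F^0_h(u_\tau)+\one$ from
$u_0=0$. The sequence is nondecreasing. A finite limit would satisfy
(b), so $\|u_\tau\|\to\infty$. Divide $u_\tau\le F^0_h(u_\tau)+\one$ by
$\|u_\tau\|$ and pass to a convergent subsequence to get \eqref{eq:ray}.

Now assume (b). Let $\theta$ be stabilizing, and scale its vector $u$ so
that $F^0_\theta(u)\le u-\one$. For $\delta>0$, consider
\begin{equation}\label{eq:vi}
u_0=0,\qquad u_{\tau+1}=F_h(u_\tau)+\delta\one.
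\end{equation}
By \eqref{eq:sub}, this nondecreasing sequence stays below
$r_\theta+\delta u$. Its limit satisfies
\begin{equation}\label{eq:rdelta}
r_\delta=F_h(r_\delta)+\delta\one,\qquad 0<r_\delta\le r_\theta+\delta u.
\end{equation}
A policy $\theta_\delta$ that is greedy at $r_\delta$ has
$F^0_{\theta_\delta}(r_\delta)\le F_{\theta_\delta}(r_\delta)<r_\delta$.
So it is stabilizing and $r_{\theta_\delta}\le r_\delta$.

The iterates \eqref{eq:vi} are monotone in $\delta$. As
$\delta\downarrow0$, $r_\delta$ therefore decreases to a fixed point
$r^*_h$ of $F_h$. Some policy $\theta^*$ equals $\theta_\delta$ along a
sequence $\delta\downarrow0$, and then $r_{\theta^*}\le r^*_h$. Every
$r\in\R_h$ satisfies $r\le F_{\theta^*}(r)$, so $r\le r_{\theta^*}$. Hence
$r^*_h=r_{\theta^*}$ is the greatest element of $\R_h$.
Lemma~\ref{lem:lower}, and Lemma~\ref{lem:upper} applied to $\theta^*$,
give the stated bounds. If all $f_i=0$, no packet ever exceeds its
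level, and the two versions have the same runs.
\end{proof}

\begin{rem}[Relation to CPDN]
Let $h=1$. Under the rank condition of \cite{source}, the identities in
Appendix~B of that paper provide gains \eqref{eq:gain} for all pairs, and
$P_0$ vanishes on the input coordinates. Suppose that, for each agent and
each state coordinate, all members of some quorum have such a gain with
$\|P_0\|_1<1$. Then (b) holds with $u$ equal to one on the states and
large on the inputs. For zero budgets this hypothesis is CPDN. So
Theorem~\ref{thm:main} applies whenever \cite[Theorem~1]{source} does,
and its worst-case steady-state widths are no larger than those of DSISO
in any coordinate.
\end{rem}

\subsection{Finite versus Unlimited Memory}
An agent could store its entire history. The next result bounds what
this can gain. Let $\W$ be the process noise interval shifted to have
center zero, and let $r^i_x$ denote the state entries of $r^i$.

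\begin{thm}[Sufficient Memory]\label{thm:memory}
A framer with memory $\infty$ and finite guaranteed radius exists if and
only if Theorem~\ref{thm:main}(b) holds for some finite $h$. In that
case, $r^*_h$ decreases to a limit $r^*_\infty$, and every framer has
$\bar r\ge r^*_\infty$.

Suppose in addition that $B\W$ has nonempty interior. Let $\kappa\ge1$
satisfy $[0\pm(r^*_\infty)^i_x]\subseteq\kappa B\W$ for all $i$. Then (b)
holds for every $h>\kappa$, and
\begin{equation}\label{eq:memory}
r^*_\infty\le r^*_h\le\frac{r^*_\infty}{1-e^{-h/(2\kappa)}}
\qquad\text{for }h\ge2\kappa.
\end{equation}
\end{thm}
\begin{proof}
See Appendix~A.
\end{proof}

Under these hypotheses and for $0<\varepsilon\le1/2$, memory
$\lceil2\kappa\ln(1+1/\varepsilon)\rceil$ and constant gains come within
a factor $1+\varepsilon$ of every framer. Example~2 below shows that
memory of order $\kappa$ can be necessary even for stability.

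\subsection{Distributed Gain Design and its Complexity}
Algorithm~\ref{alg:design} implements \eqref{eq:vi}. In each round an
agent solves $q$ local LPs and sends $q$ numbers. These design exchanges
are assumed to be free of attacks.

\begin{algorithm}
\caption{Gain design at agent $i$, with parameter $\delta>0$.}
\label{alg:design}
\begin{algorithmic}[1]
\State $u^i_0\gets0$
\For{$\tau=0,1,\dots$}
\State Find basic gains attaining $\pi^i\gets\varphi^i_h(u^i_\tau)$
\State Send $\pi^i$ and find quorums attaining $\ord_i(\pi)$
\State Stop with failure if $\ord_i(\pi)$ has an infinite entry
\State Pass round $\tau$ if $\ord_i(\pi)<u^i_\tau$
\State $u^i_{\tau+1}\gets\ord_i(\pi)+\delta\one$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Distributed Design]\label{thm:design}
Let Algorithm~\ref{alg:design} run without attacks. If all agents pass a
round, the policy $\theta$ of that round is stabilizing. Conversely,
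suppose Theorem~\ref{thm:main}(b) holds. Then there are $\bar u>0$ and
$\delta_0>0$, independent of $\delta$, such that all agents pass every
round
\[
\tau>\frac{R}{\beta+\delta}\ln\frac R\delta,
\]
where $R=\|r^*_h+\delta\bar u\|$ and
$\beta=\min_{j,\ell}\varphi^j_{h,\ell}(0)$. Whenever all agents pass,
$r_\theta\le r^*_h+\delta\bar u$, and $r_\theta=r^*_h$ if
$\delta<\delta_0$.
\end{thm}
\begin{proof}
If all agents pass, then $F^0_\theta(u_\tau)\le F_\theta(u_\tau)<u_\tau$.
So $u_\tau>0$, $\theta$ is stabilizing, and $r_\theta\le u_\tau$.

Assume (b), and choose $\bar u>0$ with
$F^0_{\theta^*}(\bar u)\le\bar u-\one$. By \eqref{eq:rdelta},
$u_\tau\le r_\delta\le r^*_h+\delta\bar u$. Put
$\sigma=(\beta+\delta)/R\le1$. Concavity of the maps $\varphi^j_h$ gives,
for $\lambda\in[0,1]$,
\begin{align*}
F_h(\lambda r_\delta)+\delta\one
&\ge\lambda r_\delta+(1-\lambda)(\beta+\delta)\one\\
&\ge(\lambda+(1-\lambda)\sigma)r_\delta.
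\end{align*}
By induction, $u_\tau\ge(1-(1-\sigma)^\tau)r_\delta$. For the stated
$\tau$, it follows that
$u_{\tau+1}-u_\tau\le Re^{-\sigma\tau}\one<\delta\one$, which is the
passing condition. Finally, the vectors $r_\theta$ of stabilizing
policies are finitely many and all at least $r^*_h$. For small $\delta$,
the only one that is at most $r^*_h+\delta\bar u$ is $r^*_h$.
\end{proof}

\begin{rem}
The design phase can be avoided at the cost of solving LPs online. Let
each agent send the smallest interval allowed by
Definition~\ref{def:framer}, with infinite levels. For the same stored
estimates, this interval lies inside the message \eqref{eq:message} of
$\theta^*$. So the induction for the plain version in
Lemma~\ref{lem:upper} applies, and (b) implies ISS and \eqref{eq:errors}.
\end{rem}

The number of rounds in Theorem~\ref{thm:design} depends on the size of
the optimal radii. The next result shows what a polynomial-time test
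would entail.

\begin{thm}[Complexity]\label{thm:games}
For rational data and $h$ given in unary, deciding
Theorem~\ref{thm:main}(b) is in $\mathrm{NP}\cap\mathrm{coNP}$. For any
fixed common budgets $(f,g)\ne(0,0)$, the value problem for simple
stochastic games reduces to it in polynomial time, even with $h=1$, no
noise and a complete graph.
\end{thm}
\begin{proof}
See Appendix~B.
\end{proof}

\section{Examples}
\textit{Example 1: the cost of network attacks.} Let
$x_{k+1}=2x_k+w_k+d_k$ be scalar, with $|w_k|,|v^i_k|\le1$. Take common
budgets, $\nu=2f+g+1$, and $N>\nu+K+1$ agents. Agent $i$ hears those of
$i-K,\dots,i-1$ that exist. Agents $1,\dots,\nu$ measure
$(x_k+v^i_k,d_k)$, agents $\nu+1,\dots,N-1$ measure only $d_k$, and agent
$N$ measures nothing. The rank condition of \cite{source} fails at agent
$N$, and CPDN fails at agent $N-1$.

For every $h$, the state entry of $\varphi^j_h(\rho)$ equals $1$,
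$2\rho_x+1$ and $\infty$ in the three groups. The input entry is $0$ for
$j<N$. If $K<\nu$, then $F_h(r)^N$ is infinite, and no framer has a
finite guaranteed radius. If $K\ge\nu$, the inequalities defining $\R_h$
can be solved in the order of the agents. The optimal input radii are
zero, and the optimal state radius is $1$ for $i\le K+1$. For $i>K+1$,
the $\nu$th smallest value comes from agent $i-(K-2f-g)$. Hence an ISS
observer exists for $K>2f+g$, with
\[
(r^*_h)^i_x=2^{\lceil(i-\nu)/(K-2f-g)\rceil}-1\qquad(i>\nu).
\]
A forged packet thus shortens each hop by two agents, and a jammed packet
by one.

\textit{Example 2: memory of order $\kappa$ is necessary.} Fix $h$. Take
one agent, no measurements, no input, $B=I_2$ and $\W=[-1,1]^2$. Let $A$
be $a=e^{-\pi/(20h)}$ times the clockwise rotation by
$\vartheta=\pi/(8h)$. The rows of $A^t$ have $1$-norm at most
$\sqrt2a^t$. So a long enough memory stabilizes, and
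Theorem~\ref{thm:memory} applies with $\kappa=\sqrt2/(1-a)<10h$.
Consider the noise-free segment
\[
x_{h-t}=\frac{e^{0.4t\vartheta}}{\cos(\pi/8)}
\begin{bmatrix}\cos(\pi/8+t\vartheta)\\ \sin(\pi/8+t\vartheta)\end{bmatrix},
\qquad0\le t\le h.
\]
Both entries are positive. The first is $1$ at $t=0$ and decreases in
$t$, because $\tan(\pi/8)>0.4$. The second is at most
$e^{\pi/20}\sin(\pi/4)/\cos(\pi/8)<1$. This segment and its rotation by
$\pi/2$ show that $\one\le F^0_h(\one)$. So no framer with memory $h$ has
a finite guaranteed radius, although $h>\kappa/10$.

\section{Conclusion and Future Work}
For the framers of Definition~\ref{def:framer}, we determined when
interval exchange withstands false data on sensors, actuators and links
together. We also found the least guaranteed widths and constant gains
that attain them. The lower bounds do not cover algorithms that relay raw
measurements or keep track of which neighbor has lied. If the adversary
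must attack the same links in all coordinates or at all times, our
guarantees still hold, but we do not claim that the condition remains
necessary. Exact conditions in those settings, and for nonlinear plants,
are left for future work.

\section*{Appendix}
\subsection*{A. Proof of Theorem~\ref{thm:memory}}
The sets $\R_h$ are closed, nested and star-shaped. If all are unbounded,
then for each $c>0$ the sets $\{r\in\R_h:\|r\|=c\}$ are nonempty, compact
and nested. So $\R_\infty$ is unbounded, and Lemma~\ref{lem:lower}
excludes a finite guaranteed radius.

If some $\R_h$ is bounded, Theorem~\ref{thm:main} provides a framer with
memory $h$, which is also a framer with memory $\infty$. The greatest
elements $r^*_h$ then decrease. By closedness, their limit $r^*_\infty$
is the greatest element of $\R_\infty$. Lemma~\ref{lem:lower} gives
$\bar r\ge r^*_\infty$.

For the second part, let $K(r)$ be the least $K\ge0$ with
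$[0\pm r^i_x]\subseteq KB\W$ for all $i$. This function is finite,
monotone and positively homogeneous. For $K\ge1$, put
$\lambda(K)=1-(1-1/K)^h$. We claim that
\begin{equation}\label{eq:taper}
r\in\R_h,\quad K(r)\le K\quad\Longrightarrow\quad\lambda(K)r\in\R_\infty.
\end{equation}
The idea is to switch a silent segment on gradually, using the process
noise that is not yet in use.

Let $z$ be a silent segment of length $h$ for agent $j$, with
$|S_tz|\le r^j$ for $t<h$. Define $\lambda_t=0$ for $t<0$,
\[
\lambda_t=1-(1-1/K)^{t+1}\quad(0\le t<h),
\]
and $\lambda_h=\lambda_{h-1}=\lambda(K)$. Put
$(x'_t,d'_t,v'_t)=\lambda_t(x_t,d_t,v_t)$, with the value zero for $t<0$.
The outputs remain zero, and $v'_t$ stays within its radius. Moreover,
\[
x'_{t+1}-Ax'_t-Gd'_t=\lambda_tBw_t+(\lambda_{t+1}-\lambda_t)x_{t+1},
\]
where $w_{-1}\triangleq0$. For $-1\le t\le h-2$, the right side equals
$\lambda_tBw_t+(1-\lambda_t)x_{t+1}/K$, which is a convex combination of
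points of $B\W$. For $t=h-1$ it equals $\lambda_tBw_t\in B\W$.

With suitable $w'_t\in\W$, we therefore obtain a silent segment of every
length $m>h$. It satisfies $|s'_t|\le\lambda(K)r^j$ for $t<h$ and ends at
$s'_h=\lambda(K)s_h$. Thus
$\varphi^j_m(\lambda(K)r^j)\ge\lambda(K)\varphi^j_h(r^j)$. Applying
$\ord_i$ proves \eqref{eq:taper}.

Now let $K_0\ge1$ satisfy $K_0\lambda(K_0)>\kappa$. If some $r\in\R_h$
had $K(r)\ge K_0$, we could scale it down so that $K(r)=K_0$. Then
\eqref{eq:taper} would give $K_0\lambda(K_0)\le K(r^*_\infty)\le\kappa$, a
contradiction. So $K(r)<K_0$ on $\R_h$, and \eqref{eq:taper} yields
\[
r\le r^*_\infty/\lambda(K_0)\qquad\text{for all }r\in\R_h.
\]
Since $K\lambda(K)\to h$ as $K\to\infty$, such a $K_0$ exists whenever
$h>\kappa$, and $\R_h$ is then bounded. For $h\ge2\kappa$ we may take
$K_0=2\kappa$, because $\lambda(2\kappa)\ge1-e^{-h/(2\kappa)}>1/2$. This
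gives \eqref{eq:memory}.\hfill$\square$

\subsection*{B. Proof of Theorem~\ref{thm:games}}
\emph{Membership.} A stabilizing policy certifies (b). Its basic gains
are vertices of rational polyhedra of polynomial size, so they have
polynomial bit length. One checks \eqref{eq:gain} and the feasibility of
the linear inequalities $u\ge0$, $F^0_\theta(u)\le u-\one$.

By Theorem~\ref{thm:main} and its proof, (b) fails exactly when
\eqref{eq:ray} has a solution. By \eqref{eq:ord} and \eqref{eq:phi}, this
happens exactly when, for some discard sets $\D(i,\ell)$, the following
linear system in $u$ and segments $z^{j\ell}$ is feasible:
\begin{gather*}
u\ge0,\quad\one^\top u=1,\quad Yz^{j\ell}=0,\quad Ez^{j\ell}=0,\\
|S_tz^{j\ell}|\le u^j\quad(t<h),\\
(S_hz^{j\ell})_\ell\ge u^i_\ell\quad(j\in\N_i\setminus\D(i,\ell)).
\end{gather*}
The discard sets are thus a certificate of failure.

\emph{Games.} A simple stochastic game has two sinks, $\mathsf 0$ and
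$\mathsf 1$. Every other vertex is a max, min or average vertex with two
successors. The value $\val(a)$ is the probability of reaching
$\mathsf 1$ from $a$ under optimal play. It equals the maximum, minimum or
average of the successors' values, according to the type of $a$. Deciding
whether a start vertex $o$ has value above $1/2$ reduces in polynomial
time to the case of \emph{stopping} games, in which a sink is reached
almost surely under all strategies \cite{condon}. After exchanging the
players and the sinks, the question becomes whether $\val(o)<1/2$. By
subdividing edges we may assume that there are no self-loops. We may also
assume that $o$ is not a sink.

For $\xi\ge0$ indexed by the vertices, let $T(\xi)_a$ be the maximum,
minimum or average over the successors of a non-sink $a$. Put
$T(\xi)_{\mathsf 0}=0$ and $T(\xi)_{\mathsf 1}=2\xi_o$. We claim that a
nonzero $\xi\ge0$ with $\xi\le T(\xi)$ exists if and only if
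$\val(o)\ge1/2$.

If $\val(o)\ge1/2$, take $\xi=\val$. Conversely, let the maximizer always
choose a successor with the larger $\xi$, against an optimal minimizer.
Then $\xi$ is a bounded submartingale along the play until a sink is
reached, so $\xi\le\xi_{\mathsf 1}\val$. Hence $\xi_{\mathsf 1}>0$ and
$\xi_{\mathsf 1}\le2\xi_o\le2\xi_{\mathsf 1}\val(o)$, which proves the
claim.

\emph{Realization.} Let $\nu=2f+g+1\ge2$. Each $T(\xi)_a$ is the $\nu$th
smallest member of a list of linear forms $c^\top\xi$ with $c\ge0$ and
$c_a=0$. For a max vertex, list one successor $\nu-1$ times and the other
once. For a min vertex, list each successor $\nu$ times. Otherwise, list
the single form $\nu$ times.

Take the state $x=(\zeta,\chi)$, with both parts indexed by the vertices,
and the dynamics $\zeta_{k+1}=d_k$, $\chi_{k+1}=\zeta_k$. For each member
$c$ of the list of $a$, create an agent \emph{of type $a$} that measures
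$\zeta_{k,a}-c^\top\chi_k$. Connect all agents.

For such an agent, the entries of $\varphi_1(\rho)$ are as follows. At
$\zeta_a$ and $d_a$ the value is $c^\top\rho_\zeta$. It is attained with
$\chi_0=0$ and with $\zeta_0$ equal to $\rho_\zeta$ on the support of $c$
and zero elsewhere. At $\zeta_b$ and $d_b$, $b\ne a$, the value is
$\infty$. At each $\chi_b$ it is at most $\rho_{\zeta_b}$.

Suppose $0\ne\xi\le T(\xi)$. For each agent $j$ of type $a$, put
$u^j_{\zeta_b}=\xi_b$ for $b\ne a$, and set all other entries to zero.
Then $F^0_1(u)^j_{\zeta_b}=T(\xi)_b$ for $b\ne a$, so $u$ solves
\eqref{eq:ray}.

Conversely, let $u$ solve \eqref{eq:ray}. Let $\xi_b$ be the $\nu$th
smallest of the numbers $c^\top u^j_\zeta$ over the agents $j$ of type
$b$. Every agent $j$ of another type has
$u^j_{\zeta_b},u^j_{d_b}\le\xi_b$. Since $c_a=0$ for type $a$, every agent
has $c^\top u^j_\zeta\le c^\top\xi$, and so $\xi\le T(\xi)$. If $\xi=0$,
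these bounds and $u^j\le\varphi^j_1(u^j)$ force all $\zeta$ and $d$
entries of $u$ to vanish, and then all $\chi$ entries. So $\xi\ne0$.

Thus (b) holds exactly when $\val(o)<1/2$.\hfill$\square$

\end{document}
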